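# When Robust Generalization Becomes Easier: Perspective of Higher-Order Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustly classifying two well-separated classes in $\mathbb R^d$ can require ReLU networks of size $\exp(\Omega(d))$, even when the classes are linearly separable. Being well separated means that every training set with one point per class has a robust linear classifier. We ask what happens when this holds for $k$ points per class, and we show that the dimension is effectively divided by $k$. It is enough that averages of $k$ points from opposite classes stay $2\epsilon$ apart. Then, for any norm and any attack radius that is a fixed fraction of $\epsilon$, about $(C/\epsilon)^{d/k}$ parameters give zero robust test error on every distribution. The exponent $d/k$ is exact for networks of polylogarithmic depth. Under $\ell_2$ and $\ell_\infty$ attacks in high dimension, with no limit on depth, the required size is $\exp(\Theta(\frac dk\log\frac1{\epsilon^2k}))$ for $k\lesssim\epsilon^{-2}$. For larger $k$ the two norms differ. A linear classifier suffices for $\ell_2$, whereas for $\ell_\infty$ the size is $\exp(d\,e^{-\Theta(\epsilon^2k)})$, up to polynomial factors, once $k\gtrsim\epsilon^{-2}\log(1/\epsilon)$. The main upper bound comes from a Fourier argument and does not require the classes to be low-dimensional.

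## 1 Introduction

Adversarial training fits its training data robustly, but its robust test error remains high (Madry et al., 2018; Rice et al., 2020). Yang et al. (2020) observed that the classes of standard data sets are far apart compared with the attack radius, so robust classifiers do exist. Li, Jin, Zhong, Hopcroft and Wang (2022) showed that these classifiers may be too large to use. For classes at distance $2\epsilon$ in a cube, they proved that $(1/\epsilon)^{\Theta(d)}$ parameters are needed in the worst case, even if a hyperplane classifies all clean inputs correctly.

Their hard instances have two properties. The whole distribution has a linear classifier, which is not robust. Every *pair* of oppositely labelled points has a linear classifier that is robust, since this is what separation means. If the second property held for all sets of $d+2$ points, one linear classifier would be robust on all the data, as in Kirchberger's theorem. The required size therefore falls from exponential to linear somewhere between $2$ and $d+2$ points. This suggests the following question.

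*If every training set with $k$ points per class can be robustly fitted by a linear classifier, how large must a network be to generalize robustly?*

We study this condition together with a weaker one that involves only averages.

**Definition 1.1 (Separation of order $k$).** Two sets $A,B\subset\mathbb R^d$ are *$2\epsilon$-separated to order $k$* under a norm $\|\cdot\|$ if
$$\Big\|\frac{a_1+\dots+a_k}{k}-\frac{b_1+\dots+b_k}{k}\Big\|\ge2\epsilon\qquad\text{for all }a_i\in A,\ b_i\in B,$$
where repetitions are allowed. They are *strongly* $2\epsilon$-separated to order $k$ if the same holds with the two averages replaced by arbitrary convex combinations.

For $k=1$ both notions are ordinary separation. By the Hahn–Banach theorem, strong separation holds exactly when every training set with at most $k$ points per class has a linear classifier that is robust at all radii below $\epsilon$.

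For data in the unit ball and attacks of radius $c\epsilon$, with $c\in(0,1)$ fixed, we prove the following.

- In Section 3 we prove the main result. Under any norm, separation of order $k$ gives a robust ReLU network of logarithmic depth and size $\mathrm{poly}(d,k,\log\frac1\epsilon)\cdot(C/\epsilon)^{d/k}$. One hidden layer is enough at a further cost of $\mathrm{poly}(d)/\epsilon$.
- In Section 4 we show that the exponent $d/k$ is exact at polylogarithmic depth. We also show that, up to a constant factor in the exponent, nothing is gained from unlimited depth, strong separation and linear separability together.
- In Section 5 we treat $\ell_\infty$ attacks when $k$ exceeds $\epsilon^{-2}$. The logarithm of the size then decays exponentially in $k$, and for fixed $\epsilon$ polynomial size is first reached at $k=\Theta(\epsilon^{-2}\log d)$.

**Table 1: Worst-case network size under separation of order $k$.** The last two columns allow any depth and omit factors polynomial in $d$, $k$ and $1/\epsilon$.

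| | $d,k$ fixed, polylogarithmic depth ($\ell_2,\ell_\infty$) | $k\lesssim\min\{\epsilon^{-2},d\}$ ($\ell_2,\ell_\infty$) | $k\gtrsim\epsilon^{-2}\log\frac1\epsilon$ ($\ell_\infty$) |
|---|---|---|---|
| Upper bound | $\tilde O(\epsilon^{-d/k})$ (Thm 3.1) | $\exp(O(\frac dk\log\frac1{\epsilon^2k}))$ (Thm 3.1) | $\exp(d\,e^{-\Omega(\epsilon^2k)})$ (Thm 5.1) |
| Lower bound | $\tilde\Omega(\epsilon^{-d/k})$ (Thm 4.3) | $\exp(\Omega(\frac dk\log\frac1{\epsilon^2k}))$ (Thm 4.2) | $\exp(d\,e^{-O(\epsilon^2k)})$ (Thm 5.2) |

### 1.1 Implications of the results

First, the curse of dimensionality can be weakened without a low-dimensional data manifold. Under our hypothesis both classes may fill a constant fraction of the ball, yet they cost no more than data of dimension about $d/k$. Already for $k=2$, a condition on four points at a time replaces $\epsilon^{-d}$ by its square root.

Second, the hypothesis has a meaning in terms of data augmentation. Taking midpoints within each class is a form of mixup (Zhang et al., 2018), and $j$ rounds of it produce the averages of $2^j$ points. Each round that the separation survives halves the exponent.

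Third, the exponential lower bound of Li et al. persists under much stronger hypotheses than theirs. For fixed small $\epsilon$, it holds under $\ell_2$ attacks until $k$ is of order $\epsilon^{-2}$. Up to a constant factor, this is the order at which a linear classifier becomes robust.

### 1.2 Related works

**Size of robust classifiers.** Li et al. (2022) obtain size $\tilde O(\epsilon^{-d})$ by approximating a Lipschitz classifier. For fixed $d$, the very deep networks of Yarotsky (2018) reduce this to $O(\epsilon^{-d/2})$. We know of no earlier improvement for intermediate $k$, even under strong separation. Theorem 3.1 improves the first bound for every $k\ge2$ and the second for every $k\ge3$, using logarithmic depth. Work on robust memorization (Yu et al., 2024; Egosi et al., 2025; Kim et al., 2025) concerns finite samples, and its bounds grow with the sample size. Bhattacharjee et al. (2021) study sample complexity when the whole distribution has a robust linear classifier.

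**Local and global separability.** Kirchberger (1903) proved that two finite sets are linearly separable whenever every $d+2$ of their points are. Maurey's sampling argument (Pisier, 1981) and the dimension-free Carathéodory theorem (Adiprasito et al., 2020) replace $d$ by a quantity of order $\epsilon^{-2}$ when there is a Euclidean margin. These results describe the range in which a hyperplane works. Our subject is the range below it.

**Fourier methods and boosting.** Deducing a large Fourier coefficient from the absence of solutions to an additive equation goes back to Roth (1953). Croot (2007) applies linear programming duality to Fourier-analytic additive problems. Sampling Fourier features to build classifiers appears in Bruck and Smolensky (1992) and Barron (1993). We combine weak features by the minimax argument of Goldmann et al. (1992) and Freund (1995), and we compute periodic functions by folding, as in Telgarsky (2016). Section 5 uses the hybrid argument of Goldwasser and Micali (1984).

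**Hard instances.** We take from Li et al. both the counting approach and the device of storing labels in a small last coordinate. The point sets to which we apply them are variants of known objects. These are the $B_k$ sets of Bose and Chowla (1962), random neighborly polytopes (Donoho and Tanner, 2005), and the independent families of Kleitman and Spencer (1973). Their analysis uses a standard net argument for singular values (Litvak et al., 2005) and a tail bound of the type proved by Montgomery-Smith (1990).

### 1.3 Notations

The attack norm is $\|\cdot\|$, its closed unit ball is $K\subset\mathbb R^d$, and its dual norm is $\|\cdot\|_*$. The classes $A,B\subset K$ are nonempty and have labels $+1$ and $-1$. Throughout, $\epsilon\in(0,1]$, $c\in(0,1)$, and
$$\eta=(1-c)\epsilon,\qquad\lambda=\log(3dk/\eta).$$

For a distribution $P$ on $A\cup B$, the robust test error $\mathcal L_P^\delta(f)$ is the probability of drawing a point $x$ such that $\operatorname{sgn}f$ differs from the label of $x$ somewhere in $x+\delta K$. We put $\operatorname{sgn}0=-1$. We call $f$ *$\delta$-robust* if $f>0$ on $A+\delta K$ and $f<0$ on $B+\delta K$. In that case $\mathcal L_P^\delta(f)=0$ for every $P$. A distribution on a finite set $S$ is *$\mu_0$-balanced* if each point has mass at least $\mu_0/|S|$.

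A ReLU network alternates affine maps with $\sigma(t)=\max\{t,0\}$. Its depth is the number of affine maps, and its size is the number of nonzero weights and biases. We write $\mathcal F_{n,L}$ for the networks of size at most $n$ and depth at most $L$, and $\mathcal F_n$ when depth is unrestricted. Linear classifiers may have a bias. Implied constants are universal, apart from dependence on parameters declared to be fixed.

## 2 Separation of Very High Order: A Warm-up

We first record when a single hyperplane is enough. The following proposition is a consequence of the classical results above, and Appendix B includes the short proof.

**Proposition 2.1.** *Let $A,B\subset K$ be $2\epsilon$-separated to order $k$. A $c\epsilon$-robust linear classifier exists in each of these cases:*

1. *the norm is $\ell_2$ and $k>\frac1{2(1-c^2)\epsilon^2}$;*
2. *the norm is $\ell_\infty$ and $k>4\eta^{-2}\log(2d)$;*
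3. *the separation is strong and $k\ge d+1$.*

In each case the convex hulls of the two classes are far apart. For smaller $k$ the hulls may overlap, and a different argument is needed.

## 3 Separation of Order $k$ Divides the Dimension by $k$

### 3.1 Main results under separation of order $k$

Let $T$ be the $2\pi$-periodic triangle wave given by $T(t)=1-2|t|/\pi$ on $[-\pi,\pi]$.

**Theorem 3.1.** *Let $A,B\subset K$ be $2\epsilon$-separated to order $k$ under any norm, and put $\Gamma=4/\eta$. For the $\ell_2$ and $\ell_\infty$ norms one may instead put*
$$\Gamma=5+\frac{17}{\eta\sqrt k}.$$
*Then there is a $c\epsilon$-robust classifier of the form*
$$f(x)=\frac1m\sum_{j=1}^mT(\xi_j\cdot x-s_j)-b\tag{1}$$
*with $m=O(k^2d^2\lambda\,\Gamma^{d/k})$. On $2K$, it is computed by a ReLU network of depth $O(\lambda)$ and size*
$$O\big(k^2d^3\lambda^2\,\Gamma^{d/k}\big),$$
*and also by a network with one hidden layer of width $O(k^2d^4\lambda^2\eta^{-1}\Gamma^{d/k})$.*

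One source of higher-order separation is approximate convexity.

**Corollary 3.2.** *Let $A,B\subset K$ be $2\epsilon$-separated. Suppose that the midpoint of any two points of a class is within distance $\tau$ of some point of that class. Then, for every integer $j\ge0$ with $j\tau\le\eta/2$, there is a $c\epsilon$-robust network of size*
$$\mathrm{poly}\big(d,2^j,\log(2/\eta)\big)\cdot(8/\eta)^{d/2^j}.$$

### 3.2 Proof sketch of Theorem 3.1

Covering the classes by small balls cannot prove the theorem. For example, let $A$ and $B$ consist of the points where $\xi\cdot x$ is within $\frac1{10k}$ of $\mathbb Z$ and of $\frac1{2k}+\mathbb Z$, respectively. These sets are separated to order $k$ with $2\epsilon=3/(10k\|\xi\|_*)$. For large $\xi$, each fills about a $\frac1{5k}$ fraction of $K$. What makes them easy to classify is a single frequency. The key lemma says that a useful frequency always exists.

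Write $\hat\mu(\xi)=\int e^{i\xi\cdot x}\,d\mu(x)$. Let $U$ be the sum of $k$ independent draws from $\mu$. We call $\mu$ *$q$-concentrated* if some compact set $E$ satisfies
$$\Pr(U\in E)\ge\frac34,\qquad\frac{\operatorname{vol}(\frac{k\eta}2K)}{\operatorname{vol}(E+k\eta K)}\ge q.$$

**Lemma 3.3.** *Let $\mu,\nu$ be finitely supported probability measures whose supports are $2\eta$-separated to order $k$. If $\mu$ is $q$-concentrated, where $0<q\le1$, then some $\xi$ with $\|\xi\|_*=O(d\log(2/q)/\eta)$ satisfies*
$$|\hat\mu(\xi)-\hat\nu(\xi)|\ge\frac{q^{1/(2k)}}{2k}.$$

*Proof sketch.* After smoothing, the $k$-fold convolutions of $\mu$ and $\nu$ still have essentially disjoint supports, so they are orthogonal in $L^2$. Plancherel's theorem gives a measure $\rho$ of mass at most one such that
$$Q:=\int(|\hat\mu|^{2k}+|\hat\nu|^{2k})\,d\rho=\int|\hat\mu^k-\hat\nu^k|^2\,d\rho.$$
Concentration gives $Q\gtrsim q$. If $|\hat\mu-\hat\nu|\le\gamma$ everywhere, Hölder's inequality bounds the right side by $k^2\gamma^2Q^{1-1/k}$. Hence $\gamma\ge Q^{1/(2k)}/k$. ∎

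The perturbed classes $A+c\epsilon K$ and $B+c\epsilon K$ are $2\eta$-separated to order $k$, and every measure on them is $\Gamma^{-d}$-concentrated. So any two distributions on the perturbed classes are distinguished by a triangle wave with advantage about $\Gamma^{-d/(2k)}$. Boosting combines about $\Gamma^{d/k}$ such waves into a classifier that is correct everywhere on them. Appendix C gives the full proof.

## 4 Hardness of Robust Generalization under Separation of Order $k$

### 4.1 Lower bound for ReLU networks and general models

Our lower bounds apply to the following families. The constant $c_0>0$ is universal and is fixed in Lemma D.1.

**Definition 4.1 (Small families).** A family of classifiers is *$M$-small* if it is one of the following:

- $\mathcal F_{n,L}$, with $nL\log(2nd)\le c_0M$;
- $\mathcal F_n$, with $n^2\log(2nd)\le c_0M$;
- any family of VC dimension at most $V$, with $1\le V\le c_0M$.

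**Theorem 4.2.** *Let the norm be $\ell_2$ or $\ell_\infty$. Suppose $d\ge8k+1$ and $225\,\epsilon\sqrt k<1$, and put*
$$M=\Big\lfloor\big(225\,\epsilon\sqrt k\big)^{-\left(\frac{d-1}{2k}-2\right)}\Big\rfloor.$$
*For every $c\in(0,1)$ and every $M$-small family $\mathcal G$, there are finite, linearly separable sets $A,B\subset K$, strongly $2\epsilon$-separated to order $k$, such that*
$$\inf_{f\in\mathcal G}\mathcal L_P^{c\epsilon}(f)\ge\mu_0/4$$
*for every $\mu_0$-balanced distribution $P$ on $A\cup B$.*

Fix $c$, and suppose that $\epsilon\sqrt k\le1/450$ and $d\ge Ck\lambda$ for a large constant $C$. Theorems 3.1 and 4.2 then show that the worst-case size is
$$\exp\Big(\Theta\Big(\frac dk\log\frac1{\epsilon^2k}\Big)\Big).$$
This holds for both notions in Definition 1.1, with or without linear separability. It answers the question of the introduction in this range.

### 4.2 The exact exponent

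An arithmetic construction shows that the constant in the exponent of Theorem 3.1 is also correct.

**Theorem 4.3.** *Fix $d\ge2$, $k\ge1$, $c\in(0,1)$ and the $\ell_2$ or $\ell_\infty$ norm. Let the depth $L$ satisfy $C\log(1/\epsilon)\le L\le\mathrm{polylog}(1/\epsilon)$, for a sufficiently large constant $C$. Let $n(\epsilon)$ be the least $n$ such that every pair $A,B\subset K$ that is $2\epsilon$-separated to order $k$ has a $c\epsilon$-robust classifier in $\mathcal F_{n,L}$. Define $n_{\rm lin}(\epsilon)$ in the same way for linearly separable pairs. Then, as $\epsilon\to0$,*
$$n(\epsilon)=\tilde\Theta\big(\epsilon^{-d/k}\big),\qquad n_{\rm lin}(\epsilon)=\tilde\Theta\big(\epsilon^{-(d-1)/k}\big),$$
*where $\tilde\Theta$ hides powers of $\log(1/\epsilon)$. The lower bounds hold even if one only asks for robust test error below $1/4$ under the uniform distribution on a finite pair.*

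**Remark 4.4.** It matters that the small training sets are fitted by *linear* classifiers, and not merely by networks with $O(d)$ parameters. Label $\{-1,1\}^d$ arbitrarily and allow $\ell_\infty$ attacks of radius $c<1$. Clipping each $x_i/(1-c)$ to $[-1,1]$ recovers the clean point, and $\sum_i2^ix_i$ is injective on clean points. One-dimensional interpolation therefore fits any $d$ samples robustly with size $O(d)$. By Lemma D.1, some labellings nevertheless need size $2^{\Omega(d)}$ on the whole cube.

Both theorems are proved in Appendix D.

## 5 Robust Generalization under $\ell_\infty$ Attacks at High Order

Under $\ell_2$ attacks, a linear classifier suffices once $k$ is a large multiple of $\epsilon^{-2}$. Under $\ell_\infty$ attacks there is a further range of $k$, extending to about $\epsilon^{-2}\log d$.

**Theorem 5.1.** *Let $A,B\subset[-1,1]^d$ be $2\epsilon$-separated to order $k$ under $\ell_\infty$, with $k\ge32/\eta^2$. There is a $c\epsilon$-robust ReLU network of depth $O(\log(2d))$ and size*
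$$O\Big(k^2d^3\lambda\,\exp\big(8d\,e^{-\eta^2k/64}\big)\Big).$$

*Proof sketch.* Each coordinate of an average of $k$ samples is very likely to be close to its mean. The average therefore has small entropy at resolution $\eta$, and two averages from the same class are close with noticeable probability. Averages from different classes are never close. Replacing the samples one at a time turns this difference into a test on a single sample, which we then boost. ∎

**Theorem 5.2.** *Let the norm be $\ell_\infty$, and let $d\ge2$, $k\ge1$ and $\epsilon\le1/3$. The conclusion of Theorem 4.2 holds with*
$$M=\Big\lfloor\frac\epsilon5\exp\Big(\frac{d-1}{72k}\,e^{-18\epsilon^2k}\Big)\Big\rfloor.$$

For fixed $c$ and $k\ge C\epsilon^{-2}\log(1/\epsilon)$, the factor $1/(72k)$ can be absorbed into $e^{-O(\epsilon^2k)}$. This gives the last column of Table 1. For fixed $\epsilon$, size at least $\exp(d^{1/2-o(1)})$ is still necessary when $k\le\log d/(36\epsilon^2)$. A linear classifier suffices when $k>4\eta^{-2}\log(2d)$. The proofs are in Appendix E.

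## 6 Conclusion

Ordinary separation is the first of a sequence of conditions that ends in robust linear separability. At order $k$, the cost of robust generalization drops to about the $k$-th root of its worst-case value, and the exponent $d/k$ is optimal at polylogarithmic depth.

Several questions remain open. At unlimited depth we place the exponent only between $d/(2k)$ and $d/k$. Under strong separation we determine it only up to a constant factor. For $\ell_\infty$ attacks with $1\ll\epsilon^2k\ll\log(1/\epsilon)$, our bounds on the logarithm of the size differ by a factor $e^{O(\epsilon^2k)}$. Finally, the upper bounds prove existence, and we do not know whether the frequencies in (1) can be learned in time polynomial in the size of the network.

## Appendix A. Preliminaries

We use Hoeffding's inequality and two standard volume estimates. A subset of a ball of radius $r$ in a $D$-dimensional normed space contains a $\delta$-net of at most $(1+2r/\delta)^D$ points. The Euclidean ball of radius $\sqrt D$ in $\mathbb R^D$ has volume at most $(2\pi e)^{D/2}$. We also use three published results.

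**Lemma A.1** (Bartlett et al., 2019). *A feedforward ReLU architecture with $W\ge2$ parameters and $L$ layers has VC dimension $O(WL\log W)$.*

**Lemma A.2** (Ball, 1986). *If $Z$ is uniform on $[-1,1]^j$ and $\|w\|_2=1$, then the density of $w\cdot Z$ is at most $1/\sqrt2$.*

**Lemma A.3** (Bose and Chowla, 1962). *For every prime $M$ and every $k\ge1$, there is a set of $M$ integers in $\{0,\dots,M^k-1\}$ in which distinct multisets of size $k$ have distinct sums.*

Throughout the proofs we write
$$X_+=A+c\epsilon K,\qquad X_-=B+c\epsilon K.$$
These sets lie in $(1+c\epsilon)K\subset2K$. An average of perturbations has norm at most $c\epsilon$. Hence, if $A,B$ are $2\epsilon$-separated to order $k$, then $X_+,X_-$ are $2\eta$-separated to order $k$.

## Appendix B. Proofs for Section 2

*Proof of Proposition 2.1.* It suffices to show that $\operatorname{conv}A$ and $\operatorname{conv}B$ are at distance greater than $2c\epsilon$. Their open $\delta$-neighborhoods are then disjoint for some $\delta>c\epsilon$, and a hyperplane separates these neighborhoods.

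Take $a\in\operatorname{conv}A$ and $b\in\operatorname{conv}B$, and view them as means of distributions on $A$ and $B$. Let $\bar a,\bar b$ be independent averages of $k$ samples from these distributions. By hypothesis, $\|\bar a-\bar b\|\ge2\epsilon$ always.

In case 1,
$$4\epsilon^2\le\mathbb E\|\bar a-\bar b\|_2^2\le\|a-b\|_2^2+2/k,$$
and $4\epsilon^2-2/k>4c^2\epsilon^2$.

In case 2, Hoeffding's inequality gives
$$\Pr\big(\|(\bar a-\bar b)-(a-b)\|_\infty>\eta\big)\le2d\,e^{-k\eta^2/4}<1.$$
Therefore $\|a-b\|_\infty\ge2\epsilon-\eta>2c\epsilon$.

In case 3, Carathéodory's theorem writes each of $a$ and $b$ as a convex combination of at most $d+1$ points, so $\|a-b\|\ge2\epsilon$. ∎

## Appendix C. Proofs for Section 3

### C.1 Proof of Lemma 3.3

**Step 1: A smoothing kernel.** Let $r=k\eta/2$, and let $\kappa$ be the uniform probability density on $rK$. We claim that
$$|\hat\kappa(\xi)|\le\frac{\pi d}{2r\|\xi\|_*}\qquad(\xi\ne0).\tag{2}$$
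Choose $h$ with $\xi\cdot h=\pi$ and $\|h\|=\pi/\|\xi\|_*$. Translation by $h$ changes the sign of $\hat\kappa(\xi)$, so $2|\hat\kappa(\xi)|\le\|\kappa-\kappa(\cdot-h)\|_{L^1}$. If $\|h\|\le2r$, the intersection $rK\cap(rK+h)$ contains $h/2+(r-\|h\|/2)K$. Hence
$$\|\kappa-\kappa(\cdot-h)\|_{L^1}\le2\Big(1-\big(1-\tfrac{\|h\|}{2r}\big)^d\Big)\le\frac{d\|h\|}r.$$
If $\|h\|>2r$, the bound $d\|h\|/r$ is trivial. This proves (2).

Put $N=\lceil\log_4(16/q)\rceil$ and $R=\pi dN/r=O(d\log(2/q)/\eta)$. Let $w$ be the density of
$$Z_0+\frac{Z_1+\dots+Z_N}N,$$
where the $Z_i$ are independent with density $\kappa$. Then $w$ is bounded, is supported in $k\eta K$, and has transform $\hat w(\xi)=\hat\kappa(\xi)\hat\kappa(\xi/N)^N$. Define
$$d\rho(\xi)=(2\pi)^{-d}\operatorname{vol}(rK)\,|\hat w(\xi)|^2\,d\xi.$$
By Plancherel's theorem, $(2\pi)^{-d}\operatorname{vol}(rK)|\hat\kappa|^2$ is a probability density. By (2), $|\hat\kappa(\xi/N)|\le1/2$ when $\|\xi\|_*>R$. Therefore
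$$\rho(\mathbb R^d)\le1,\qquad\rho\{\|\xi\|_*>R\}\le4^{-N}\le q/16.\tag{3}$$

**Step 2: Orthogonality.** Let $u=\mu^{*k}*w$ and $v=\nu^{*k}*w$. Each is supported on finitely many balls of radius $k\eta$. By separation of order $k$, every center for $u$ is at distance at least $2k\eta$ from every center for $v$. Thus $uv=0$ almost everywhere, and $\int(u-v)^2=\int u^2+\int v^2$. Plancherel's theorem gives
$$Q:=\operatorname{vol}(rK)\int(u^2+v^2)=\int\big(|\hat\mu|^{2k}+|\hat\nu|^{2k}\big)\,d\rho=\int|\hat\mu^k-\hat\nu^k|^2\,d\rho.\tag{4}$$

Let $E$ witness that $\mu$ is $q$-concentrated. The density $u$ has mass at least $3/4$ on $E+k\eta K$. By the Cauchy–Schwarz inequality,
$$Q\ge\operatorname{vol}(rK)\,\frac{(3/4)^2}{\operatorname{vol}(E+k\eta K)}\ge\frac q2.\tag{5}$$

**Step 3: Taking the $k$-th root.** Put
$$\gamma=\max_{\|\xi\|_*\le R}|\hat\mu(\xi)-\hat\nu(\xi)|,\qquad a(\xi)=\max\{|\hat\mu(\xi)|,|\hat\nu(\xi)|\}.$$
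The last integrand in (4) is at most $4$. By (3) and (5), the region $\|\xi\|_*>R$ contributes at most $q/4\le Q/2$. In the remaining region, $|\hat\mu^k-\hat\nu^k|\le k\gamma a^{k-1}$. Hölder's inequality and $\rho(\mathbb R^d)\le1$ now give
$$\frac Q2\le k^2\gamma^2\int a^{2k-2}\,d\rho\le k^2\gamma^2\Big(\int a^{2k}\,d\rho\Big)^{1-1/k}\le k^2\gamma^2Q^{1-1/k}.$$
Hence $\gamma^2\ge Q^{1/k}/(2k^2)\ge q^{1/k}/(4k^2)$. ∎

### C.2 From weak features to a classifier

**Lemma C.1 (Boosting).** *Let $Y_+,Y_-\subset2K$ be nonempty, and let $\mathcal H$ be a family of $\Lambda$-Lipschitz functions with values in $[-1,1]$. Suppose that for all finitely supported probability measures $\mu$ on $Y_+$ and $\nu$ on $Y_-$, some $g\in\mathcal H$ satisfies $\int g\,d\mu-\int g\,d\nu\ge\gamma>0$. Then there are $g_1,\dots,g_m\in\mathcal H$ and $b\in[-1,1]$, with*
$$m=O\big(\gamma^{-2}d\log(2+\Lambda/\gamma)\big),$$
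*such that $\frac1m\sum_jg_j-b$ is positive on $Y_+$ and negative on $Y_-$.*

*Proof.* Choose $\gamma/(8\Lambda)$-nets $S_\pm\subset Y_\pm$, each with at most $(1+32\Lambda/\gamma)^d$ points. Consider the convex hull of the vectors
$$\big(g(x)-g(y)\big)_{(x,y)\in S_+\times S_-},\qquad g\in\mathcal H.$$
Suppose it misses the open convex set of vectors whose coordinates all exceed $3\gamma/4$. A separating functional is then nonnegative, and after normalization it is a probability measure on $S_+\times S_-$. Under this measure, $\mathbb E[g(x)-g(y)]\le3\gamma/4$ for all $g\in\mathcal H$. Its two marginals contradict the hypothesis.

So some finite convex combination $G$ of members of $\mathcal H$ satisfies $G(x)-G(y)>3\gamma/4$ on $S_+\times S_-$. Draw $g_1,\dots,g_m$ independently with the weights of $G$, and let $G_m$ be their average. At each net point,
$$\Pr(|G_m-G|>\gamma/8)\le2e^{-m\gamma^2/128}.$$
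For $m$ of the stated order, some outcome has error at most $\gamma/8$ at all net points. Then $G_m(x)-G_m(y)>\gamma/2$ on $S_+\times S_-$. By the Lipschitz bound, $G_m(x)-G_m(y)>\gamma/4$ on $Y_+\times Y_-$. Take $b$ halfway between $\sup_{Y_-}G_m$ and $\inf_{Y_+}G_m$. ∎

**Proposition C.2.** *Let $Y_+,Y_-\subset2K$ be nonempty and $2\eta$-separated to order $k$. Suppose every finitely supported probability measure on $Y_+$ is $q$-concentrated. Then some $f$ of the form (1), with $|f|\le2$, is positive on $Y_+$ and negative on $Y_-$, where*
$$\|\xi_j\|_*\le R=O\big(d\log(2/q)/\eta\big),\qquad m=O\big(k^2q^{-1/k}\,d\log(2+kR/q)\big).$$
*On $2K$, it is computed by a network of depth $O(\log(2+R))$ and size $O(m(d+\log(2+R)))$. It is also computed there by one hidden layer of width $O(m(1+R))$.*

*Proof.* Given $\mu$ on $Y_+$ and $\nu$ on $Y_-$, take $\xi$ from Lemma 3.3 and put
$$G(s)=\int T(\xi\cdot x-s)\,d(\mu-\nu)(x).$$
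The first Fourier coefficient of $T$ is $4/\pi^2$, so
$$\frac1{2\pi}\int_0^{2\pi}G(s)e^{is}\,ds=\frac4{\pi^2}\big(\hat\mu(\xi)-\hat\nu(\xi)\big).$$
Since $G(s+\pi)=-G(s)$, some $s\in[0,2\pi]$ has $G(s)\ge q^{1/(2k)}/(5k)$. The functions $T(\xi\cdot x-s)$ with $\|\xi\|_*\le R$ are $R$-Lipschitz. Lemma C.1 therefore gives $f$.

On $2K$, the argument $\xi\cdot x-s$ ranges over an interval of length at most $4R$. There $T$ has $O(1+R)$ linear pieces, which gives the network with one hidden layer.

For the deeper network, add an even integer to $(\xi\cdot x-s)/\pi$ to obtain $z\in[0,2^J]$, with $1\le J=O(\log(2+R))$. We must compute $T(\pi z)=1-2\operatorname{dist}(z,2\mathbb Z)$. For $j=J-1,\dots,1$, replace $z$ by $|z-2^j|$. This maps $[0,2^{j+1}]$ into $[0,2^j]$ and preserves the distance to $2\mathbb Z$. At the end $z\in[0,2]$, and the output is $2|z-1|-1$. Each absolute value uses two ReLUs. Running the $m$ copies in parallel gives the stated size. ∎

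### C.3 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* We show that every finitely supported $\mu$ on $X_+$ is $\Gamma^{-d}$-concentrated.

For an arbitrary norm, take $E=k(1+c\epsilon)K$. Then $U\in E$ always, and $E+k\eta K=k(1+\epsilon)K\subset2kK$. The volume ratio is at least $(\eta/4)^d$.

For $\ell_2$ or $\ell_\infty$, let $K'$ be the smallest Euclidean ball containing $K$. Its radius $\Delta$ is $1$ or $\sqrt d$, and $\operatorname{vol}(K')\le2.1^d\operatorname{vol}(K)$. Since $X_+\subset2K'$, independence gives $\mathbb E\|U-\mathbb EU\|_2^2\le4k\Delta^2$. By Markov's inequality, the set $E=\mathbb EU+4\sqrt k\,K'$ has probability at least $3/4$. The volume ratio is at least
$$\Big(\frac{k\eta/2}{2.1\,(4\sqrt k+k\eta)}\Big)^d\ge\Big(5+\frac{17}{\eta\sqrt k}\Big)^{-d}.$$

Apply Proposition C.2 to $X_\pm$ with $q=\Gamma^{-d}$. In both cases $\log\Gamma=O(\lambda)$. Hence $R=O(d^2\lambda/\eta)$, $\log(2+R)=O(\lambda)$ and $\log(2+kR/q)=O(d\lambda)$. The stated bounds follow. ∎

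*Proof of Corollary 3.2.* We claim that an average of $2^j$ points of a class is within $j\tau$ of a point of that class. Such an average is the midpoint of two averages of $2^{j-1}$ points. By induction it is within $(j-1)\tau$ of a midpoint of two points of the class, and the claim follows.

Thus $A,B$ are $2\epsilon'$-separated to order $2^j$, with $\epsilon'=\epsilon-\eta/2$. Apply Theorem 3.1 with separation parameter $\epsilon'$ and radius $c\epsilon$. Their difference is $\eta/2$. ∎

## Appendix D. Proofs for Section 4

### D.1 Counting and lifting

**Lemma D.1.** *There is a universal $c_0>0$ with the following property. For any $M$ distinct points of $\mathbb R^d$ and any $M$-small family $\mathcal G$, some nonconstant labelling of the points differs from $\operatorname{sgn}f$ on more than $M/4$ of them, for every $f\in\mathcal G$.*

*Proof.* By Sauer's lemma, a family of VC dimension at most $V$, where $1\le V\le M$, has at most $(eM/V)^V$ sign patterns on the points.

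Now consider a nonconstant network in $\mathcal F_{n,L}$ or $\mathcal F_n$. Delete the units that have no path of nonzero weights to the output. Absorb into the biases the units that have no such path from the input. What remains has at most $n$ edges, at most $n$ hidden units, and depth at most $n$. So for $\mathcal F_n$ we may take $L=n$. There are $\exp(O(n\log(2nd)))$ such architectures, and each has VC dimension $O(nL\log(2n))$ by Lemma A.1.

In every case, an $M$-small family has at most $\exp(O(c_0\log(1/c_0)M))$ patterns, and its existence forces $M=\Omega(1/c_0)$. For small $c_0$ there are fewer than $e^{M/8}$ patterns, even after adding the two constant ones. A uniformly random labelling is within Hamming distance $M/4$ of a given pattern with probability at most $e^{-M/8}$. A union bound completes the proof. ∎

Call a finite set *free* if every partition of it into two nonempty parts is $2\epsilon$-separated to order $k$. Define *strongly free* in the same way. The next lemma is the lifting of Li et al. (2022).

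**Lemma D.2.** *Let $S\subset\mathbb R^{d-1}$ be a free set of $M$ points under $\ell_p$. Assume that $S\subset[-1,1]^{d-1}$ if $p=\infty$, and that $S$ lies in the Euclidean ball of radius $1/2$ about the origin if $p=2$. For every $M$-small family $\mathcal G$, there are finite, linearly separable $A,B\subset K$, $2\epsilon$-separated to order $k$, with $\mathcal L_P^{c\epsilon}(f)\ge\mu_0/4$ for all $f\in\mathcal G$ and all $\mu_0$-balanced $P$. If $S$ is strongly free, the separation is strong.*

*Proof.* Apply Lemma D.1 to the points $(s,0)$, $s\in S$, to obtain a labelling $\phi$. Place a data point with label $\phi(s)$ at $(s,\phi(s)c\epsilon/2)\in K$. The last coordinate separates the classes linearly. Deleting that coordinate does not increase norms, so the classes inherit their separation from $S$.

The point $(s,0)$ is an allowed perturbation of the corresponding data point. Every $f\in\mathcal G$ therefore makes a robust error on more than $M/4$ data points, each of mass at least $\mu_0/M$. ∎

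### D.2 Proof of Theorem 4.2

Put $D=d-1\ge8k$ and $t=3\epsilon\sqrt k<1/75$. Let $Z$ be a $D\times2k$ matrix with independent entries uniform on $[-1,1]$. We first show that
$$\Pr\Big(\min_{\|w\|_2=1}\|Zw\|_2<t\sqrt D\Big)\le(75t)^{D-4k}.\tag{6}$$

The operator norm of $Z$ is at most twice the maximum of $u^\top Zv$ over $1/4$-nets of the two unit spheres. Hoeffding's inequality gives
$$\Pr\big(\|Z\|_{\rm op}>\sqrt D/t\big)\le9^{D+2k}e^{-D/(8t^2)}\le\big(81e^{-1/(8t^2)}\big)^D\le t^D.$$

For a fixed unit vector $w$, the coordinates of $Zw$ are independent. By Lemma A.2,
$$\Pr\big(\|Zw\|_2\le2t\sqrt D\big)\le2^{-D/2}(2t)^D(2\pi e)^{D/2}\le(6t)^D.$$

Take a $t^2$-net of the unit sphere of $\mathbb R^{2k}$ with at most $(3/t^2)^{2k}$ points. If $\|Zw\|_2>2t\sqrt D$ on the net and $\|Z\|_{\rm op}\le\sqrt D/t$, then $\|Zw\|_2\ge t\sqrt D$ on the whole sphere. The probability in (6) is therefore at most
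$$t^D+9^k6^Dt^{D-4k}\le18^k6^Dt^{D-4k}.$$
Since $D-4k\ge\max\{D/2,4k\}$ and $36\cdot18^{1/4}<75$, this proves (6).

Now draw $\max\{M,2k\}$ independent uniform points $z_i\in[-1,1]^D$. The number of subsets of size $2k$ is either $1$ or at most $M^{2k}/2$. The definition of $M$ gives $M^{2k}(75t)^{D-4k}\le1$. By (6) and a union bound, some outcome satisfies
$$\Big\|\sum_iw_iz_i\Big\|_2\ge t\sqrt D\,\|w\|_2$$
for every $w$ with at most $2k$ nonzero entries.

Let $w$ be the difference of two probability vectors with disjoint supports of size at most $k$. Then $\|w\|_2\ge\sqrt{2/k}$, so
$$\Big\|\sum_iw_iz_i\Big\|_2\ge4\epsilon\sqrt D,\qquad\Big\|\sum_iw_iz_i\Big\|_\infty\ge4\epsilon.$$
Thus $\{z_1,\dots,z_M\}$ is strongly free under $\ell_\infty$. After division by $2\sqrt D$, it is strongly free under $\ell_2$ and lies in the ball of radius $1/2$. Lemma D.2 finishes the proof. ∎

### D.3 Proof of Theorem 4.3

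**Lower bounds.** Let $D\in\{d-1,d\}$ and $N=\lfloor1/(4k\epsilon\sqrt D)\rfloor$. For small $\epsilon$, Bertrand's postulate gives a prime $M$ with $N^{D/k}/2\le M\le N^{D/k}$. The integers from Lemma A.3 are less than $N^D$. Write each as a vector of $D$ digits in base $N$, and multiply these vectors by $2k\epsilon$. The resulting set $S$ lies in the Euclidean ball of radius $1/2$.

The map from digit vectors to integers is linear, so distinct multisets of $k$ digit vectors have distinct sums. The corresponding averages in $S$ differ by at least $2\epsilon$ in some coordinate. Hence $S$ is free under both norms, and $|S|=M=\Omega(\epsilon^{-D/k})$.

For $D=d$, label $S$ using Lemma D.1. For $D=d-1$, apply Lemma D.2. In both cases, robust test error below $1/4$ on all the resulting pairs requires $nL\log(2nd)>c_0M$. Since $L$ is polylogarithmic in $1/\epsilon$, we get $n=\tilde\Omega(\epsilon^{-D/k})$.

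**Upper bounds.** The bound on $n(\epsilon)$ is Theorem 3.1. For $n_{\rm lin}(\epsilon)$, let $h$ be an affine function that is positive on $A$ and negative on $B$. Scale it so that its linear part has dual norm one. Put
$$Y_\pm=X_\pm\cap\{|h|\le\epsilon\},\qquad E=k\big((1+c\epsilon)K\cap\{|h|\le\epsilon\}\big).$$
By convexity, every sum of $k$ points of $Y_+$ lies in $E$. Moreover,
$$E+k\eta K\subset k\big(2K\cap\{|h|\le2\epsilon\}\big),$$
and this set has volume $O(\epsilon)$ for fixed $d$ and $k$. So Proposition C.2 applies to $Y_\pm$ with $q=\Omega(\epsilon^{d-1})$.

It gives a network $f_0$ of depth $O(\log(1/\epsilon))$ and size $\tilde O(\epsilon^{-(d-1)/k})$ that has the correct sign on $Y_\pm$, with $|f_0|\le2$ on $2K$. If one of $Y_\pm$ is empty, take $f_0=\pm1$ instead. Define
$$f=f_0+\frac3\eta\big(\sigma(h-c\epsilon)-\sigma(-h-c\epsilon)\big).$$
For $x\in X_+$ we have $h(x)\ge-c\epsilon$, so the added term is nonnegative. If $h(x)\le\epsilon$, then $x\in Y_+$ and $f_0(x)>0$. If $h(x)>\epsilon$, the added term exceeds $3$. In both cases $f(x)>0$, and the argument for $X_-$ is symmetric. Carrying the two extra units through the layers costs $O(\log(1/\epsilon))$ parameters. ∎

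## Appendix E. Proofs for Section 5

### E.1 Proof of Theorem 5.1

Let $\mu,\nu$ be finitely supported probability measures on $X_+,X_-\subset[-2,2]^d$. Put $\tau=k\eta^2/32\ge1$ and $q=\exp(-4de^{-\tau/2})$. Draw $x_1,\dots,x_k,x_1',\dots,x_k'$ from $\mu$ and $y_1,\dots,y_k$ from $\nu$, all independently. Write $\bar x$ and $\bar x'$ for the averages of the first two groups.

**Step 1: Two averages from one class are often close.** Round each coordinate of $(\bar x-\mathbb E\bar x)/\eta$ to a nearest integer, with a fixed rule for ties. Call the result $J\in\mathbb Z^d$, and define $J'$ from $\bar x'$ in the same way. For integers $j\ge1$, the event $|J_i|\ge j$ requires a deviation of at least $j\eta/2$. Hoeffding's inequality gives
$$\Pr(|J_i|\ge j)\le2e^{-\tau j^2},\qquad\text{so}\qquad\mathbb E|J_i|\le\frac2{e^\tau-1}.$$

The entropy of $J_i$ is at most its cross-entropy with the distribution on $\mathbb Z$ proportional to $e^{-\tau|j|}$. The normalizing constant of that distribution is $1+2/(e^\tau-1)$. Therefore
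$$H(J_i)\le\frac{2(1+\tau)}{e^\tau-1}=\frac{1+\tau}{\sinh(\tau/2)}\,e^{-\tau/2}\le4e^{-\tau/2}.$$
By Jensen's inequality and subadditivity of entropy,
$$\Pr(\|\bar x-\bar x'\|_\infty\le\eta)\ge\Pr(J=J')\ge e^{-H(J)}\ge q.$$

**Step 2: A test on one sample.** Let $\psi(z)=\min\{1,\sigma(2-\|z\|_\infty/\eta)\}$. For $0\le j\le k$, put
$$\beta_j=\mathbb E\,\psi\Big(\frac{x_1+\dots+x_j+y_{j+1}+\dots+y_k}k-\bar x'\Big).$$
Step 1 gives $\beta_k\ge q$, and separation of order $k$ gives $\beta_0=0$. So $\beta_j-\beta_{j-1}\ge q/k$ for some $j$. By averaging, we can fix all samples other than $x_j$ and $y_j$ while keeping this difference. This yields $z\in\mathbb R^d$ such that $g(x)=\psi(x/k+z)$ satisfies
$$\int g\,d\mu-\int g\,d\nu\ge q/k.$$

**Step 3: Boosting.** Every such $g$ has Lipschitz constant at most $1/(k\eta)\le1$. A binary tree of maxima computes it with size $O(d)$ and depth $O(\log(2d))$. Lemma C.1 with $\gamma=q/k$ gives a $c\epsilon$-robust classifier built from
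$$O\big(k^2q^{-2}d\log(2+k/q)\big)=O(k^2d^2\lambda q^{-2})$$
of these functions. Since $q^{-2}=\exp(8de^{-\eta^2k/64})$, the theorem follows. ∎

### E.2 Proof of Theorem 5.2

**Lemma E.1.** *Let $w\in\mathbb R^{2k}$ satisfy $\|w\|_1=2$, let $\zeta$ be uniform on $\{-1,1\}^{2k}$, and let $\theta\in(0,1]$. Then*
$$\Pr(w\cdot\zeta\ge\theta)\ge\frac{e^{-2k\theta^2}}{36}.$$

*Proof.* We may assume $w\ge0$. Suppose first that some $w_i\ge\theta$. With probability at least $1/4$, we have $\zeta_i=1$ and the sum of the other terms is nonnegative. This proves the claim in that case.

Otherwise, consider the following biased distribution. Force each sign to be $+1$ independently with probability $\theta$, and choose the unforced signs uniformly. The total forced weight has mean $2\theta$ and variance at most $\theta\sum_iw_i^2\le2\theta^2$. By Cantelli's inequality, it is at least $\theta$ with probability at least $1/3$. Given the forced set, the remaining sum is symmetric. So the event $w\cdot\zeta\ge\theta$ has biased probability at least $1/6$.

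The biased distribution has density $\prod_i(1+\theta\zeta_i)$ with respect to the uniform one. The second moment of this density is $(1+\theta^2)^{2k}\le e^{2k\theta^2}$. The Cauchy–Schwarz inequality gives $1/36\le e^{2k\theta^2}\Pr(w\cdot\zeta\ge\theta)$. ∎

*Proof of Theorem 5.2.* We may assume $M\ge2$, since otherwise no family is $M$-small. Put $D=d-1$ and $\beta=e^{-18\epsilon^2k}/36$. The definition of $M$ gives $(5M/\epsilon)^{2k}\le e^{\beta D}$.

Let $W$ be the set of $w\in\mathbb R^M$ with $\|w\|_1=2$ and at most $2k$ nonzero entries. Taking a net for each possible support shows that $W$ contains an $\epsilon$-net in $\ell_1$ with at most $(5M/\epsilon)^{2k}$ points.

Draw $z_1,\dots,z_M$ independently and uniformly from $\{-1,1\}^D$. For each $w$ in the net, Lemma E.1 with $\theta=3\epsilon$ and independence of the coordinates give
$$\Pr\Big(\Big\|\sum_iw_iz_i\Big\|_\infty<3\epsilon\Big)\le(1-\beta)^D<e^{-\beta D}.$$
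By a union bound, some outcome has $\|\sum_iw_iz_i\|_\infty\ge3\epsilon$ on the whole net. Since $\|z_i\|_\infty=1$, it has $\|\sum_iw_iz_i\|_\infty\ge2\epsilon$ on all of $W$.

The set $W$ contains every difference of two probability vectors with disjoint supports of size at most $k$. Hence $\{z_1,\dots,z_M\}$ is a strongly free set of $M$ points, and Lemma D.2 completes the proof. ∎
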